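# Credible play in the stable marriage game: costly rejections select Kesten's matching

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In the game behind the Gale-Shapley algorithm, a free boy may propose to any girl, each girl mechanically keeps her best offer, and proposals cannot be withdrawn. We study this game with strict preferences and complete information, assuming that every rejection costs the rejected boy something, however little.

If the boys move one at a time, the subgame perfect equilibrium is unique. Every boy proposes once. For every order of moves, the outcome is that of Kesten's efficiency-adjusted deferred acceptance mechanism, which is Pareto efficient for the boys. If some boys are known to play naively, the outcome is that of Kesten's mechanism with exactly the strategic boys consenting. If boys move simultaneously, the same strategies form the only pure profile from which no group can profit by changing its proposals in one round. The equilibrium move at any position can be computed in $O(n^3)$ time.

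The equilibrium theorems extend to multiple slots and to bids, provided the girls' choice rules are substitutable and size monotone. For sequential play, we show that size monotonicity cannot be dropped.

## 1. OVERVIEW AND MOTIVATION

*Introduction*

The algorithm of [1 - College Admissions and the Stability of Marriage, D. Gale and L. S. Shapley, 1962] has every boy go down his list. A boy who watches the others has more options. He can skip a girl he expects to lose, occupy one he does not want, or threaten revenge on a rival. What matching results when all of this is allowed?

Digulescu asks this in [2 - Strategic play in stable marriage problem, M. Digulescu, arXiv:1608.07575, 2016]. His Algorithm 3.22 gives a prediction, under assumptions which forbid self-harming proposals and require indifferent boys to cooperate without taking sides. His Section 4 admits threats, and leaves open how to solve the resulting game without traversing its exponentially large graph.

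We answer the question for threats that must be credible, when rejections are costly. None of those behavioral assumptions is then needed. In sequential play with complete information, backward induction alone forces the matching of Algorithm 3.22.

*Prior works*

That matching is also the full-consent outcome of the mechanism, called EADAM, of [3 - School Choice with Consent, O. Kesten, 2010]. This follows from the simplified procedures of [4 - On the existence of a strictly strong Nash equilibrium under the student-optimal deferred acceptance algorithm, K. Bando, 2014] and [5 - A new perspective on Kesten's school choice with consent idea, Q. Tang and J. Yu, 2014].

Normative justifications for it appear in [6 - (Il)legal Assignments in School Choice, L. Ehlers and T. Morrill, 2020], which also treats substitutable, size monotone choice, and in [7 - Efficient Matching in the School Choice Problem, P. Reny, 2022]. A linear-time algorithm is given in [8 - Legal Assignments and fast EADAM with consent via classical theory of stable matchings, Y. Faenza and X. Zhang, arXiv:1809.08506].

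Three strategic results are closest to ours.

- Bando [4] supports Kesten's matching by a strictly strong Nash equilibrium of the game in which lists are submitted. That game has other Nash equilibria, including the truthful one.
- In [9 - Farsighted Collusion in Stable Marriage Problem, M. Digulescu, arXiv:1905.11064], the matching is derived from postulates of farsighted behavior which exclude threats.
- In [10 - Pareto Dominance of Deferred Acceptance through Early Decision, S. Bonkoungou, 2016], students move in sequence and may apply only once. A refinement of subgame perfection yields an outcome which weakly Pareto dominates Gale-Shapley's.

Other games behave differently. Without costs, naive play is an equilibrium of dynamic deferred acceptance [11 - The iterative deferred acceptance mechanism, I. Bó and R. Hakimov, 2022]. Application costs lead to stable matchings in the mechanism of [12 - Hiring mechanisms, application costs and stability, M. Triossi, 2009]. When the receivers are the players and acceptance is final, the equilibrium depends on the order and is PSPACE-hard to compute [13 - Subgame Perfect Equilibria of Sequential Matching Games, Y. Kawase, Y. Yamaguchi and Y. Yokoi, arXiv:1804.10353].

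To our knowledge, Kesten's matching has not previously been obtained as the unique subgame perfect outcome of a proposal game.

*Overview of this paper*

Section 2 gives the model. Section 3 extends Kesten's matching to every position of the game and proves the main result, Theorem 3.10. Section 4 treats simultaneous proposals. Section 5 shows what fails when hypotheses are removed. Section 6 proves the identification with EADAM and gives a consequence for auctions.

*Motivation*

No strategy-proof mechanism Pareto improves on Gale-Shapley [14 - Strategy-proofness versus Efficiency in Matching with Indifferences, A. Abdulkadiroğlu, P. Pathak and A. Roth, 2009]. EADAM is accordingly manipulable, and it needs participants to waive their priorities. Under complete information, our theorem delivers its outcome *for the true preferences*, with no lists collected and no waivers requested. It is enough to let the ordinary proposal process run in public, one move at a time, with a small fee.

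## 2. PRELIMINARIES

We write $A+x$ and $A-x$ for adding and removing one element.

**Definition 2.1 (instance)**
There is a set $B$ of $n$ boys. Boy $b$ has a finite set $X_b$ of possible *proposals*, strictly ordered by his preference $\succ_b$. These sets are disjoint, and their union is $X$. Each proposal is addressed to one girl. A boy may have several proposals for the same girl, representing different bids.

Each girl has a choice rule which selects a subset of any set of proposals addressed to her. For $A\subseteq X$, let $C(A)$ be the union of the girls' selections from $A$. One proposal of each boy is his *exit*, addressed to a private fictitious girl who always selects it.

**Assumption 2.2 (choice rules)**
Each girl's rule, and hence $C$, satisfies the following for $A\subseteq A'$:

- **(S)** Substitutability: $C(A')\cap A\subseteq C(A)$.
- **(M)** Size monotonicity: $|C(A)|\le |C(A')|$.

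*Discussion*: These are the conditions of [15 - Matching with Contracts, J. Hatfield and P. Milgrom, 2005]. They hold when a girl keeps the best $q$ proposals according to a strict ranking. The *marriage case* has $n$ girls, $q=1$ and one proposal per pair.

**Definition 2.3 (matchings)**
A *matching* is a set $\nu$ with $C(\nu)=\nu$ which contains exactly one proposal $\nu(b)$ of each boy $b$. A proposal $z\notin\nu$ *beats* $\nu$ if $z\in C(\nu+z)$.

**Observation 2.4**

- **(I)** If $C(A')\subseteq A\subseteq A'$, then $C(A)=C(A')$.
- **(F)** A matching $\nu$ satisfies $C(\nu\cup Z)=\nu$ iff no member of $Z$ beats it.

*Proof*: In (I), (S) gives $C(A')\subseteq C(A)$, and (M) gives equality. The forward direction of (F) follows from (I). Conversely, if no member of $Z$ beats $\nu$, then (S) gives $C(\nu\cup Z)\subseteq\nu$. By (I), $C(\nu\cup Z)=C(\nu)=\nu$. ∎

**Definition 2.5 (positions)**
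If $Y$ is the set of proposals made so far, those in $C(Y)$ are *held* and those in $Y\setminus C(Y)$ are *rejected*. A boy with no held proposal is *free*. A *position* is a set obtained from $\emptyset$ by repeatedly adding an unused proposal of a free boy. It is *final* if nobody is free.

*Discussion*: By (S), a rejected proposal stays rejected. So only a boy's latest proposal can be held, and a free boy stays free until he proposes. Simultaneous proposals can therefore be added one at a time, in any order. A free boy's exit is always unused. At a final position $A$, the *outcome* $C(A)$ is a matching which no member of $A$ beats, by (I) and (F).

**Game Model 2.6**
A fixed set $N$ of boys is *naive*: when called, they make their best unused proposal. The other boys are *strategic*. The game is any finite tree, starting at $\emptyset$ and ending at final positions, with two kinds of moves:

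1. A *round*, in which a nonempty set of free boys simultaneously make one unused proposal each.
2. An *auxiliary move*, by chance or by one strategic boy, which leaves the position unchanged.

All past moves are observed. The instance, the tree, the set $N$ and the payoffs are common knowledge. The game is *sequential* if each round has one mover.

*Discussion*: Auxiliary moves cover random orders, passing, bargaining over who moves next, and announcing non-binding threats. The order of play in Game Model 2.10 of [2] is sequential. In Game Model 4.6 of [2], all free boys move in every round.

**Assumption 2.7 (rejections are costly)**
Strategic boys maximize expected payoff. Compare two complete plays from the point of view of one such boy. Suppose the first gives him a weakly better final proposal and a subset of the rejected proposals he has in the second, with at least one comparison strict. Then the first gives him a strictly higher payoff.

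*Discussion*: Any positive fee per rejection will do. The assumption also permits spite and favoritism which are too weak to reverse these comparisons.

## 3. MAIN RESULT AND ALGORITHM

Assumptions 2.2 and 2.7 hold from now on, except where Section 5 removes them.

**Example 3.1**
Every boy's list ends with his exit.

| Boy | List | Girl | List |
|---|---|---|---|
| b1 | g1, g2 | g1 | b2, b3, b1 |
| b2 | g2, g1 | g2 | b1, b2 |
| b3 | g1 | | |

Let b1 and b2 take their first choices. Naive play continues b3→g1 | b1→g2 | b2→g1 | b3→exit. If rejections are costly, b3 prefers to exit at once, and the others keep their first choices.

In larger instances, a proposal which is eventually rejected can change who else gives up. We must show that its author can never profit from this, even at positions reached through arbitrary mistakes.

**Definition 3.2 (completions and claims)**
Fix a position $Y$.

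- A boy's *order at $Y$* is his preference order with his held proposal, if any, moved to the front. We write $\nu\preceq_Y\mu$ if every boy ranks $\mu$ at least as high as $\nu$ in this order.
- A proposal $z$ of boy $c$ is *above* $\nu$ if it strictly precedes $\nu(c)$ in this order.
- A *completion* of $Y$ is a matching which no member of $Y$ beats.
- A *claim* against a completion $\nu$ is a proposal which is above $\nu$ and beats $\nu$.
- A completion is *admissible* if no naive boy has a claim against it.

*Discussion*: By (F) and (S), a completion $\nu$ contains no proposal rejected at $Y$. Claims lie outside $Y$. For a proposal $z\notin Y$ of boy $c$,

$$z \text{ is above } \nu \text{ at } Y \iff \nu(c)\notin Y \text{ and } z\succ_c\nu(c). \tag{1}$$

The order at $Y$ is only a tool for the proofs. Payoffs always use the true preferences.

**Definition 3.3 (Kesten matching)**
A *Kesten matching* for $(Y,N)$ is an admissible completion $\mu$ with the following property: if $\nu$ is admissible and every claim against $\nu$ is above $\mu$, then $\nu\preceq_Y\mu$.

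*Discussion*: Informally, nobody could get more than in $\mu$ even if the strategic boys gave up all claims to more than $\mu$. The definition is in the spirit of [6] and [7]. Proposition 6.1 justifies the name.

Let $D\subseteq X\setminus Y$ contain no exit. In a *$D$-run from $Y$*, free boys move one at a time until nobody is free. Each makes his best unused proposal outside $D$. The next lemma is the optimality argument of [1] and [15], started from $Y$.

**Lemma 3.4 (runs)**
Let a $D$-run from $Y$ end at position $A$ with outcome $\sigma$.

(a) The set $A\setminus(Y\cup\sigma)$ consists exactly of the proposals outside $Y\cup D$ which are above $\sigma$. The matching $\sigma$ is a completion of $Y$, avoids $D$, and has all its claims in $D$. No exit is above $\sigma$.

(b) If a completion $\nu$ avoids $D$ and has all its claims in $D$, then $\nu\preceq_Y\sigma$.

*Proof*: (a) A boy $c$ with $\sigma(c)\in Y$ makes no new proposal. Any other boy goes down his list outside $Y\cup D$ as far as $\sigma(c)$. The remaining statements follow because no member of $A$ beats $\sigma$ and exits are never rejected.

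(b) Suppose a member of $\nu$ is rejected during the run, for the first time at position $A'$. Let $z\in A'\setminus Y$ belong to boy $c$. When $c$ made $z$, he was free and $\nu(c)$ had not been rejected, so $\nu(c)$ was unused. Thus $z=\nu(c)$ or $z$ is above $\nu$. Since $z\notin D$, it does not beat $\nu$.

No member of $Y$ beats $\nu$ either. By (F) and (S), $\nu\cap A'\subseteq C(A')$, a contradiction. So no member of $\nu$ is ever rejected. By (a), a member of $\nu$ above $\sigma$ would lie in $A\setminus\sigma$, and so there is none. ∎

The outcome of an $\emptyset$-run has no claims. Hence any Kesten matching $\mu$ is at least as high as that outcome in $\preceq_Y$. In particular, no exit is above $\mu$, and $\mu=C(Y)$ when $Y$ is final.

**Lemma 3.5 (the last boy to settle)**
Consider any sequence of proposals leading from $\emptyset$ to a final position $A$, with outcome $\sigma$. Let $T$ be a nonempty set of boys, and let $c$ be the member of $T$ whose last proposal came latest. Suppose a matching $\nu\subseteq A$ agrees with $\sigma$ outside $T$, and is beaten by no proposal in $A$ of a boy outside $T$. Then $\nu(c)=\sigma(c)$.

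*Proof*: Otherwise $\nu\subseteq A-\sigma(c)$. By (M), the set $C(A-\sigma(c))$ has at least $n$ elements, so it contains some $y\notin\sigma$. Let $d$ be the boy who made $y$.

By (S), $y$ was not rejected at any position before $\sigma(c)$ was made. But $d$ made his last proposal after $y$ was rejected. So he settled later than $c$, and $d\notin T$.

It follows that $\nu(d)=\sigma(d)\ne y$. Also $\nu+y\subseteq A-\sigma(c)$, so $y\in C(\nu+y)$ by (S). Thus $y$ beats $\nu$, contrary to the hypothesis. ∎

*Discussion*: The idea that a last proposer cannot be helped appears in [16 - Cheating by Men in the Gale-Shapley Stable Matching Algorithm, C.-C. Huang, 2006], [4] and [2]. The form above applies to arbitrary play and to any set $T$.

**Algorithm 3.6**
The following algorithm returns a Kesten matching for $(Y,N)$.

**1**: Set $D\leftarrow\emptyset$.

**2**: Perform a $D$-run from $Y$, obtaining $A$ and $\sigma$.

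**3**: Let $W$ be the set of strategic boys with a proposal in $A\setminus(Y\cup\sigma)$. If $W$ is empty, return $\sigma$.

**4**: Let $c$ be the member of $W$ whose last proposal came latest. Add his proposals in $A\setminus(Y\cup\sigma)$ to $D$, and go to line 2.

*Proof*: Index the variables by the iteration $i=0,1,\dots$. Each $\sigma_i$ is admissible, by Lemma 3.4(a). It avoids $D_{i+1}$ and has its claims in $D_i\subseteq D_{i+1}$. So $\sigma_i\preceq_Y\sigma_{i+1}$, by Lemma 3.4(b).

After iteration $i$, every proposal of $c_i$ above $\sigma_i$ lies in $Y\cup D_{i+1}$. He therefore never returns to $W$. So the algorithm stops at some iteration $m\le n$. Put $\mu=\sigma_m$.

We first prove the following statement.

**(H)** *Let $\rho$ be admissible, avoid $D_i$, and satisfy $\sigma_i\preceq_Y\rho$. If $i<m$, then $\rho(c_i)=\sigma_i(c_i)$. If $i=m$, then $\rho=\mu$.*

By Lemma 3.4(a), $\rho\subseteq A_i$. Let $T$ consist of $W_i$ and all boys on whom $\rho$ and $\sigma_i$ differ. If $T$ is empty, (H) holds. Otherwise, take a proposal in $A_i$ of a boy outside $T$. Either it lies in $Y\cup\rho$, or it is a naive boy's proposal above $\rho$. In neither case does it beat $\rho$.

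By Lemma 3.5, the last member of $T$ to settle has the same proposal in $\rho$ and $\sigma_i$. He must therefore belong to $W_i$. So $i<m$ and he is $c_i$. This proves (H).

Now let $\nu$ be admissible with all its claims above $\mu$. We show by induction that $\nu$ avoids each $D_i$. This is clear for $i=0$. Assume it for $i$, and let $D'$ be $D_i$ together with the claims against $\nu$.

These claims belong to strategic boys. They are above $\sigma_i$, so they include no exit and no member of $\sigma_i$. Thus $\nu$ and $\sigma_i$ both avoid $D'$ and have their claims in $D'$. By Lemma 3.4, the outcome $\rho$ of a $D'$-run is admissible, avoids $D_i$, and is at least as high as both.

If $i<m$, (H) shows that $\nu(c_i)$ is not above $\sigma_i$, so $\nu$ avoids $D_{i+1}$. If $i=m$, (H) gives $\nu\preceq_Y\rho=\mu$, as required. ∎

*Complexity analysis*: There are at most $n+1$ runs, each with at most $|X|$ proposals. This takes $O(n|X|)$ evaluations of a girl's choice rule, and $O(n^3)$ time in the marriage case.

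The next lemma is the central step.

**Lemma 3.7 (comparison)**
Let $\mu$ and $\mu'$ be Kesten matchings for $(Y,N)$ and $(Y',N')$, and let $Q$ be a nonempty set of boys. Suppose that one of the following holds:

(i) $Y'=Y$, and $N$ and $N'$ agree outside $Q$.

(ii) $N'=N$, the boys of $Q$ are strategic and free at $Y$, and $Y'$ is obtained by adding one unused proposal $x_b$ for each $b\in Q$.

Then some $b\in Q$ satisfies $\mu'(b)=\mu(b)$ or, in case (ii), $\mu'(b)=x_b\prec_b\mu(b)$.

*Proof*: Suppose not. Then $\mu$ and $\mu'$ differ on every boy of $Q$. In case (ii), moreover, $\mu'(b)=x_b$ implies $x_b\succ_b\mu(b)$.

Let $D$ consist of the proposals outside $Y'$ which belong to boys outside $N\cup N'$, are above $\mu$ at $Y$, and are above $\mu'$ at $Y'$. It contains no exit. Let a $D$-run from $Y'$ end at $A$ with outcome $\sigma$.

*Step 1: $\sigma$ lies below both matchings.* By Lemma 3.4(a) and Definition 3.3, $\sigma\preceq_{Y'}\mu'$.

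Suppose $\sigma(c)\in Y'\setminus Y$ for some boy $c$. Then $c\in Q$, and $\sigma(c)=x_c$ is held at $Y'$. It heads his order there, so $\mu'(c)=x_c$. We conclude that

$$\sigma(c)\in Y'\setminus Y\ \Longrightarrow\ c \text{ is strategic, } c \text{ is free at } Y, \text{ and } \sigma(c)\succ_c\mu(c). \tag{2}$$

The matching $\sigma$ is also a completion of $Y$. Let $z$ be a claim of a boy $c$ against $\sigma$ at $Y$. As $z$ beats $\sigma$, it lies outside $Y'$. By (1), $\sigma(c)\notin Y$ and $z\succ_c\sigma(c)$. If $\sigma(c)\notin Y'$, then $z$ is a claim at $Y'$ too, and so $z\in D$. Otherwise (2) applies. In both cases $c\notin N$ and $z$ is above $\mu$ at $Y$.

Definition 3.3 now gives $\sigma\preceq_Y\mu$. This rules out the conclusion of (2), so $\sigma\cap Y'\subseteq Y$.

*Step 2: both matchings are contained in $A$.* Both avoid $D$. For $\mu'$, the inclusion follows from Step 1 and Lemma 3.4(a).

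For $\mu$, suppose $\mu(c)\notin Y'\cup\sigma$. Then $\mu(c)$ is above $\sigma$ at $Y$. Since $\sigma\cap Y'\subseteq Y$, (1) shows that it is above $\sigma$ at $Y'$. By Lemma 3.4(a), it lies in $A$.

*Step 3: the last boy to settle.* Let $T$ be the set of boys on whom $\sigma$, $\mu$ and $\mu'$ do not all agree. It contains $Q$. Let $y\in A$ belong to a boy $d\notin T$. We check that $y$ beats neither $\mu$ nor $\mu'$.

- If $y=\sigma(d)$, it belongs to both matchings.
- If $y\in Y'$, then $y\in Y$ because $d\notin Q$. Both matchings are completions of $Y$.
- Otherwise $y$ was made and rejected during the run. So $\sigma(d)\notin Y'$ and $y\succ_d\sigma(d)=\mu(d)=\mu'(d)$. Thus $y$ is above $\mu$ at $Y$ and above $\mu'$ at $Y'$. Since $y\notin D$, we have $d\in N\cup N'$. Since $d\notin Q$, he lies in both sets. By admissibility, $y$ beats neither matching.

Lemma 3.5 therefore applies to both $\mu$ and $\mu'$, with the same play and the same set $T$. The last member $c$ of $T$ to settle has $\mu(c)=\sigma(c)=\mu'(c)$. This contradicts $c\in T$. ∎

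Taking $N'=N$ in case (i), with $Q$ ranging over single boys, shows that the Kesten matching is unique. We denote it by $K(Y)$, or by $K_N(Y)$ when $N$ varies.

The **direct rule** tells a strategic boy $b$, called at position $Y$, to propose $K(Y)(b)$. This proposal is unused, because he is free and $K(Y)$ contains no rejected proposal.

**Lemma 3.8 (expected moves change nothing)**
Let $b$ be free at $Y$. Let $x$ be his direct proposal if he is strategic, and his best unused proposal if he is naive. Then $K(Y+x)=K(Y)$.

Consequently, if all strategic boys follow the direct rule from $Y$ on, the outcome is $K(Y)$ and none of their new proposals is rejected.

*Proof*: Put $\mu=K(Y)$ and $Y'=Y+x$. Either $x=\mu(b)$, or $b$ is naive and $x\succ_b\mu(b)$. In both cases $x$ does not beat $\mu$, so $\mu$ is a completion of $Y'$. By (1), a claim against it at $Y'$ is also a claim at $Y$. Hence $\mu$ is admissible at $Y'$.

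Let $\nu$ be admissible at $Y'$, with all its claims there above $\mu$. By (1), a claim $z$ against $\nu$ at $Y$ is of one of two kinds.

- It is a claim at $Y'$. Then it belongs to a strategic boy, and by (1) it is above $\mu$ at $Y$.
- It belongs to $b$, and $z\succ_b x=\nu(b)$. Since $z$ is unused, $b$ is strategic. Hence $x=\mu(b)$, and $z$ is above $\mu$ at $Y$.

Therefore $\nu\preceq_Y\mu$. For boys other than $b$, the orders at $Y$ and $Y'$ agree on all proposals not rejected at $Y'$. For $b$ we have $\nu(b)\preceq_b\mu(b)\preceq_b x$, and moving $x$ to the front preserves this. So $\nu\preceq_{Y'}\mu$, which proves $K(Y')=\mu$.

For the consequence, add the proposals one at a time. The value of $K$ never changes, and at the final position it equals the outcome. Every direct proposal belongs to that outcome. ∎

*Discussion*: For strategic $b$, this is a dynamic counterpart of the top-lift invariance of EADAM, discussed in [17 - Singleton-Attainability and Transparent Access in Matching, S. Pápai, arXiv:2609.27293].

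**Lemma 3.9 (deviating hurts)**
Consider a round after which all strategic boys follow the direct rule. Let $Q$ be a nonempty set of strategic movers in that round. Fix the proposals of the other movers, and let $Y$ be the position with those proposals added.

If every $b\in Q$ proposes $K(Y)(b)$, the outcome is $K(Y)$ and none of them is rejected again. If instead every $b\in Q$ proposes some $x_b\ne K(Y)(b)$, at least one of them gets a strictly lower payoff.

*Proof*: The first statement is Lemma 3.8. In the second situation, the outcome is the Kesten matching of the new position. By Lemma 3.7(ii), some $b\in Q$ either still ends with $K(Y)(b)$, after the additional rejection of $x_b$, or ends with the worse proposal $x_b$. Assumption 2.7 applies in both cases. ∎

**Theorem 3.10 (main result)**
Consider any sequential game of Model 2.6, under Assumptions 2.2 and 2.7. In every subgame perfect equilibrium, pure or mixed, all strategic boys follow the direct rule at every round, on and off the equilibrium path.

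In particular, the outcome is $K(\emptyset)$, and each strategic boy proposes exactly once. An equilibrium exists, and it is unique if the boys have no auxiliary moves.

*Proof*: A finite game of perfect information has a subgame perfect equilibrium. Fix any such equilibrium and use backward induction. Suppose the direct rule is followed at all rounds below a given round with a strategic mover. Lemma 3.9, with $Q$ consisting of this mover, shows that his direct proposal is strictly better than every other. So he makes it with probability one. ∎

**Corollary 3.11 (welfare)**

(a) Every boy weakly prefers $K(\emptyset)$ to the Gale-Shapley matching.

(b) No admissible matching Pareto improves on $K(\emptyset)$ for the boys. If all boys are strategic, no matching does.

(c) A boy's final proposal is the same whether he is naive or strategic, the other boys' types being fixed.

*Proof*: The Gale-Shapley matching has no claims, which gives (a). Every claim against an improvement of $K(\emptyset)$ is above $K(\emptyset)$, so Definition 3.3 gives (b). Part (c) is Lemma 3.7(i) for a single boy. ∎

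*Discussion*: Part (c) extends Kesten's theorem that consenting does not affect one's own assignment [3]. A boy who knows nothing about the others loses only his rejection costs by playing naively.

The model of [2] omits exits, and also proposals which would be refused on the spot. Denying these moves to strategic boys does not affect the proof, since the direct proposal remains available. It is never refused. With $n$ girls, complete lists and exits ranked last, it is never an exit, because nobody exits in an $\emptyset$-run.

## 4. SIMULTANEOUS PROPOSALS AND COALITIONS

Boys who move together face a coordination problem. Allowing them to agree on the current round resolves it. In this section strategies are pure, and only chance has auxiliary moves.

**Definition 4.1 (round-stable profiles)**
A strategy profile is *round-stable* if at no round can a nonempty set of strategic movers all strictly gain by changing their proposals in that round, all other choices in the profile being fixed.

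*Discussion*: For single boys, this is the one-deviation test for subgame perfection. So every round-stable profile is a subgame perfect equilibrium.

**Theorem 4.2 (simultaneous play)**
Under Assumptions 2.2 and 2.7, the direct rule is the only round-stable profile. Moreover, any joint departure from it in one round strictly hurts at least one of the boys who depart.

*Proof*: Let $Q$ be the set of boys who depart. By Lemma 3.8, the other movers' proposals leave $K$ unchanged. Lemma 3.9 then gives the second statement, and with it round-stability.

For uniqueness, take a round-stable profile and a round below which it follows the direct rule. Let $Y$ be the position with the naive movers' proposals added, which does not change $K$. Let $F$ be the set of strategic movers and $x_b$ their proposals. For $P\subseteq F$, put $Y_P=Y\cup\{x_b:b\in P\}$. The outcome is $\nu=K(Y_F)$.

No single boy can gain, so Lemma 3.9 gives $x_b=K(Y_{F-b})(b)$ for every $b\in F$. By Lemma 3.8, $x_b=\nu(b)$. It remains to show that $\nu=K(Y)$.

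Suppose not. Choose an inclusion-maximal $P\subseteq F$ for which $\rho=K(Y_P)$ differs from $\nu$. Then $P\ne F$, and $K(Y_P+x_c)=\nu$ for every $c\in F\setminus P$.

For such $c$ we have $x_c\ne\rho(c)$, since otherwise Lemma 3.8 would give $\nu=\rho$. Thus $\nu(c)\ne\rho(c)$. Lemma 3.7(ii), applied to $c$ alone, yields $x_c\prec_c\rho(c)$.

Now let every $c\in F\setminus P$ propose $\rho(c)$ instead. By Lemma 3.9, they all obtain these strictly better proposals with no new rejection. This contradicts round-stability. ∎

*Discussion*: Each objection used in the proof consists of direct proposals at the position left by the other movers. By Lemma 3.9, no subgroup of the objectors would then defect. Uniqueness thus needs only objections which are self-enforcing, in the spirit of [18 - Coalition-Proof Nash Equilibria I, B. D. Bernheim, B. Peleg and M. Whinston, 1987]. The theorem does not cover binding agreements spanning several rounds, such as the alliance in Example 4.9 of [2].

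## 5. VARIATIONS TO THE GAME MODEL

*Girls who are not size monotone*

A single such girl can make a deliberately doomed proposal profitable.

**Theorem 5.1 (size monotonicity is necessary)**
Let a girl $g$ have a choice rule, with one proposal per boy, which satisfies (S) and (I) but not (M). There is an instance in which she uses a restriction of this rule, all other girls have one slot, and all boys are strategic and pay a small fee per rejection, such that two sequential orders give different equilibrium outcomes. Under one of them, a proposal is rejected on the equilibrium path.

*Proof*: Identify proposals to $g$ with their authors, and write $C_g$ for her rule. Since (M) fails, there are $S$ and $i\notin S$ with $|C_g(S+i)|<|C_g(S)|$. By (I), $i\in C_g(S+i)$. By (S), the set $U=C_g(S+i)-i$ lies in $C_g(S)$. It misses at least two members of $C_g(S)$, which we call $j$ and b2.

For $Z\subseteq\{j,\text{b2}\}$, (S) gives $C_g(U\cup Z)=U\cup Z$, and (I) gives $C_g((U\cup Z)+i)=U+i$. Let the boys of $U$ list only $g$ and move first. She will keep them whatever happens, so they propose to her. From then on she keeps $j$ and b2 unless $i$ proposes, in which case she rejects both.

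Add two new boys b1 and b3. The remaining lists are as follows, with exits last.

| Boy | List | Girl | List |
|---|---|---|---|
| b1 | g1, g2, g3 | g1 | b2, b3, b1 |
| b2 | g, g2, g1 | g2 | b1, b2 |
| b3 | g1 | g3 | j, b1, i |
| i | g3, g | | |
| j | g, g3 | | |

Take the fee so small that a better partner outweighs any number of rejections. We repeatedly use one fact: if the best proposal of a boy that would currently be accepted is sure to be kept, he makes it.

Suppose b1 holds g1 or g2, and $i$, $j$, b2 are about to make their first moves, in that order. If b1 is ever displaced from g1, he goes to g2, who ranks him first. So he never proposes to g3.

If $i$ takes g3 and $j$ takes $g$, each can be displaced only by the other, so neither is displaced. Hence $j$ answers $i$→g3 by taking $g$, and $i$ does take g3. Then b2 also takes $g$, and all three stay.

*First order.* Always call the first free boy among b3, b1, $i$, $j$, b2. If b3 takes g1, then b1 takes g2. By the above, b2 stays with $g$, so b3 keeps g1. This is therefore the equilibrium play, and b1 ends with g2.

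*Second order.* Always call the first free boy among b1, $i$, $j$, b2, b3. If b1 opens with g1 or g2, then b2 stays with $g$, b3 takes g1, and b1 ends with g2.

If b1 opens with g3, then $i$ takes $g$. Next $j$ takes g3 and displaces b1. Both $g$ and g3 now refuse the remaining boys, so what is left is Example 3.1. By Theorem 3.10, b1 ends with g1. He therefore opens with g3, knowing that she will reject him. ∎

*Free rejections*

**Observation 5.2**
Suppose payoffs depend only on one's own final proposal. In a sequential game with all boys strategic and no auxiliary moves, the direct rule and naive play by everyone are both subgame perfect.

*Proof*: It suffices to check single deviations. For the direct rule, use Lemmas 3.7(ii) and 3.8. Naive play from $Y$ ends in $K_B(Y)$. The two cases of Lemma 3.7 give

$$K_B(Y+x)(b)=K_{B-b}(Y+x)(b)\preceq_b K_{B-b}(Y)(b)=K_B(Y)(b)$$

for every unused proposal $x$ of a free boy $b$. ∎

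The two outcomes differ in Example 3.1. Uniqueness therefore needs a positive cost.

*Simultaneous moves without agreements*

**Observation 5.3**
In the marriage case, if all boys are strategic and all free boys move in every round, every stable matching $\nu$ is a subgame perfect outcome.

*Proof*: Let the boys propose $\nu$ in the first round and follow the direct rule afterwards. Later subgames are covered by Theorem 4.2. If one boy deviates in the first round, every girl he prefers to his partner in $\nu$ already holds someone she ranks higher. So he cannot gain. ∎

Round-stability therefore cannot be weakened to subgame perfection in Theorem 4.2.

## 6. ECONOMIC MODELING AND APPLICATIONS

*Student - Program placement*

Suppose there is one proposal per pair, and each girl has a quota and a strict ranking of the boys. We use the following result of Tang and Yu [5]. Run Gale-Shapley, and repeat these steps until no boy remains:

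1. Call a remaining girl *underdemanded* if no remaining boy has her above his partner on his current list. Remove the underdemanded girls, including the fictitious ones, together with their partners. Fix those pairs.
2. If a removed boy $i$ does not consent, take each remaining girl whom he lists above his partner. Delete her from the lists of the remaining boys whom she ranks below $i$.
3. Run Gale-Shapley on what remains.

They prove that this procedure terminates, that each iteration weakly improves every boy, and that it returns the EADAM outcome for the same consenting set. Algorithm 3.22 of [2] is its marriage case with everyone consenting.

**Proposition 6.1 (strategic play is consent)**
In this setting, $K_N(\emptyset)$ is the outcome of EADAM when exactly the boys outside $N$ consent.

*Proof*: Put $\mu=K_N(\emptyset)$. Let $\sigma_0$ be the Gale-Shapley matching, and let $\sigma_k$ be the matching after iteration $k$, including the fixed pairs.

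Any matching which all boys weakly prefer to $\sigma_0$ gives each girl the same number of boys as $\sigma_0$. Indeed, a girl who receives a new boy was full in $\sigma_0$, by stability. So no count rises, and the total is $n$. This applies to $\mu$ and to every $\sigma_k$.

Next we show by induction that only removed strategic boys have claims against $\sigma_k$. There are no claims against $\sigma_0$. Suppose some other boy $i$ prefers $g$ to his partner in $\sigma_k$. He preferred her at all earlier iterations too, so she is full.

- If $g$ has been removed, her partners are those of $\sigma_{k-1}$, and the induction hypothesis applies.
- If both remain and she is on his list, stability in the remaining instance applies.
- Otherwise, step 2 has deleted her from the lists of all remaining boys whom she ranks below $i$.

In each case $i$ has no claim at $g$.

Finally, assume inductively that all boys removed so far have their partners in $\mu$. Then $\sigma_k$ is admissible with all claims above $\mu$, so $\sigma_k\preceq_\emptyset\mu$. No deleted pair belongs to $\mu$, since the naive boy who caused the deletion would have a claim against $\mu$.

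Suppose a remaining girl has different partners in $\sigma_k$ and $\mu$. By the equality of counts, she has a partner in $\mu$ whom she lacks in $\sigma_k$. This boy remains, prefers her to his current partner, and still lists her. So she is not underdemanded. The next boys removed therefore also have their partners in $\mu$. ∎

*Bidder - Item*

Let each girl be an item which keeps the highest bid received, with ties broken by a fixed order. Each bidder wants at most one item. His possible bids on an item form a finite set whose minimum is its reserve price. He ranks all his proposals strictly, and prefers a lower price for the same item.

**Corollary 6.2 (prices fall to the reserve)**
Suppose bidding is sequential, information is complete, and all bidders are strategic and satisfy Assumption 2.7. In every subgame perfect equilibrium, every item that is sold goes at its reserve price.

*Proof*: Otherwise, lowering one winning bid to the reserve gives a matching which Pareto improves on $K(\emptyset)$. This contradicts Corollary 3.11(b). ∎

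*Discussion*: Section 7 of [2] obtains such prices from a grand coalition. Here they arise with no agreement at all. For a single item, the deterrent effect of bidding costs is well known; see [19 - A Theory of Costly Sequential Bidding, K. Daniel and D. Hirshleifer, 2018].

## 7. CONCLUSION AND FURTHER RESEARCH

Under complete information, with costly rejections, irrevocable proposals and substitutable, size monotone girls, we have shown the following:

- Sequential play has a single subgame perfect outcome. It does not depend on the order of moves, the size of the costs or non-binding threats.
- With ranked priorities and quotas, this outcome is EADAM's, with the strategic boys consenting.
- Simultaneous play has the same outcome in its unique pure round-stable profile.
- The equilibrium move at any position takes $O(n|X|)$ choice evaluations to compute.

Several questions remain open:

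- How much of the efficiency gain survives when preferences are private?
- What happens when boys may withdraw proposals, or when girls play strategically?
- How hard is it to compute the best *binding* threat, in the sense of Section 4 of [2]?
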